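\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\PCA}{\mathrm{PCA}}

\title{Exact recovery in rotationally invariant noise with weak level repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

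\begin{abstract}
The known state evolutions of Approximate Message Passing (AMP) for rank-one estimation in rotationally invariant noise depend on the noise only through its limit spectral law. We ask how much accuracy is lost by ignoring the spacings between eigenvalues.

Let the noise have Haar-orthogonal eigenvectors, and eigenvalues from the Gaussian $\beta$-ensemble. The limit law is the semicircle for every $\beta$, and $\beta=1$ is the GOE. For a uniformly random $\pm1$ signal, we prove a transition at $\beta=1$. If $\beta<1$ and the signal strength $\alpha$ exceeds a constant depending on $\beta$, a polynomial-time iteration recovers every entry of the signal, up to a global sign. If $\beta\ge1$, this is impossible for every fixed $\alpha$, and the asymptotic mean-squared-error of any estimator is at least that of a scalar Gaussian channel with signal-to-noise ratio $\beta\alpha^2$.

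The recovery result also holds for signals in any finite symmetric alphabet, and for i.i.d.\ eigenvalues whose density is bounded, compactly supported, and positive and Lipschitz on some interval.
\end{abstract}

\maketitle

\section{Introduction}

Approximate Message Passing (AMP) is a standard method for estimating a structured low-rank signal from a noisy matrix. Its behavior is best understood in the rank-one model
\begin{equation}\label{eq:model}
X=\frac{\alpha}{n}u_*u_*^\top+W\in\RR^{n\times n},\qquad \|u_*\|=\sqrt n,
\end{equation}
when $W$ belongs to the Gaussian Orthogonal Ensemble (GOE). There, AMP is described by the state evolution of \cite{BM11}, and the Bayes risk is known \cite{LM19}. For a $\pm1$ signal this risk is positive at every fixed $\alpha$, and recovering all entries requires $\alpha^2$ of order $\log n$ \cite{Ban18}.

Fan \cite{Fan22} extended the state evolution to rotationally invariant noise
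\begin{equation}\label{eq:noise}
W=O^\top\diag(\lambda)O,
\end{equation}
where $O$ is Haar-orthogonal and independent of $\lambda$. He showed that for large $\alpha$ and non-Gaussian priors, a Bayes-AMP algorithm is more accurate than the sample principal component. He also remarked that its error is probably not optimal, and proposed extending vector AMP to this model \cite[Remark 3.3]{Fan22}.

Subsequent work lowered the error, using longer memory \cite{ZWF24} and a pre-processing of the spectrum of $X$ \cite{BCMS23}. Dudeja, Liu, and Ma \cite{DLM24} identified an orthogonal AMP algorithm that is optimal in a broad class of iterative methods, and suggested it as a candidate for the best polynomial-time estimator. Its fixed points agree with replica predictions for noise densities of the form $\exp(-n\operatorname{Tr}V(W)/2)$ \cite{BCMS23,BCMX24}. A parallel picture for rectangular matrices is developed in \cite{CSB26}.

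The error formulas in all of these works depend on $\lambda$ only through its limit empirical law. The model of \cite{Fan22,DLM24}, however, places no condition on the spacings of the eigenvalues, and in the simulations of \cite{Fan22} they are simply drawn from a Beta distribution. We show that for such noise and a discrete signal, the error can be reduced to zero at a bounded signal strength.

\subsection{Contributions}

Let $\lambda$ follow the Gaussian $\beta$-ensemble, in which a gap is smaller than $r/n$ with probability of order $r^{1+\beta}$. We take $\beta=0$ to mean i.i.d.\ semicircular eigenvalues. The eigenvectors remain Haar-orthogonal for every $\beta$. All of these noise matrices have the limit spectral law of the GOE, which is the case $\beta=1$, so they share the same AMP state evolutions. For $u_*$ uniform on $\{\pm1\}^n$, we prove the following.
\begin{enumerate}
\item If $0\le\beta<1$ and $\alpha\ge\alpha_0(\beta)$, then a polynomial-time algorithm outputs exactly $\pm u_*$, almost surely for all large $n$ (Theorem \ref{thm:exact}).
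\item If $\beta\ge1$, then for every fixed $\alpha$, every estimator outputs $\pm u_*$ with probability tending to 0. Its asymptotic matrix mean-squared-error is at least the Bayes risk $\mmse(\beta\alpha^2)>0$ of a scalar Gaussian channel (Theorem \ref{thm:lower}).
\end{enumerate}
Thus the GOE lies exactly on the boundary of the range where exact recovery is possible at bounded signal strength. For every $\beta<1$ and large $\alpha$, neither the algorithm of \cite{Fan22} nor that of \cite{DLM24} is optimal in polynomial time. The first statement extends to finite symmetric alphabets, and to other noise ensembles satisfying Assumption \ref{assump:main}, including i.i.d.\ draws from the Beta law of \cite{Fan22}. Our results do not conflict with the replica predictions above, whose noise ensembles have the level repulsion of the GOE.

The transition reflects the Fisher information of the noise, which for $\beta<1$ is made infinite by nearly coinciding eigenvalues. The role of Fisher information is well known for noise with independent entries \cite{LKZ15,PWBM18}. Exact recovery at bounded signal strength is also known when many entries are observed without noise \cite{DFW26}, and lattice reduction exploits exact linear relations in other planted problems \cite{ZSWB22}. Here $W$ has a density, and the algorithm is a message passing iteration. It combines the divergence-free correction of \cite{MP17,RSF19} with the strategy of refining a rough estimate, as in \cite{ABH16}. Its new ingredient is a non-linear denoiser acting in the eigenbasis of $X$, on the scale of individual eigenvalue spacings.

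\subsection{Organization of paper}
Section \ref{sec:prelim} collects notation and known results. Section \ref{sec:main} describes the algorithm and states the two theorems. Section \ref{sec:ideas} outlines the proofs, which are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $\Phi$ for the standard normal distribution function. Positive constants $C,c$ do not depend on $n$ and may change between instances. \emph{Eventually} means almost surely for all large $n$.

\subsection{Gaussian $\beta$-ensembles}\label{sec:beta}

For $\beta>0$, this ensemble has the density on $\RR^n$
\begin{equation}\label{eq:GbE}
p_n(\lambda)=\frac1{Z_\beta}\prod_{j<k}|\lambda_j-\lambda_k|^\beta\,e^{-\beta n\|\lambda\|^2/4},\qquad
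Z_\beta=(2\pi)^{\frac n2}\Big(\frac2{\beta n}\Big)^{\frac n2+\frac{\beta n(n-1)}4}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.
\end{equation}
Its empirical law converges almost surely to the semicircle law on $[-2,2]$ \cite[Theorem 2.6.1]{AGZ10}.

By \cite[Theorem 2.12]{DE02}, (\ref{eq:GbE}) is the eigenvalue law of a symmetric tridiagonal matrix with independent entries $T_{jj}\sim\N(0,2/(\beta n))$ and $T_{j,j+1}\sim\chi_{(n-j)\beta}/\sqrt{\beta n}$. Moreover, the squared first coordinates of the ordered unit eigenvectors of $T$ have the Dirichlet$(\beta/2,\ldots,\beta/2)$ law. Bounding $\|T\|$ by its row sums shows that $\|\lambda\|_\infty\le3$ eventually.

\subsection{Rank-one perturbations}\label{sec:rankone}

Suppose $\lambda$ has a density, and order it increasingly. Write $X=V\diag(x)V^\top$, where $x_1<\ldots<x_n$ and the signs of the columns of $V$ are chosen independently and uniformly. Set
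\[g=Ou_*,\qquad y=V^\top u_*,\qquad a_*=\alpha y,\qquad \ell_j=n\lambda_j,\qquad s_i=nx_i.\]
Almost surely, $\ell_1<s_1<\ell_2<\ldots<\ell_n<s_n$. Define
\[F(s)=\sum_{j=1}^n\frac{g_j^2}{s-\ell_j}-\frac1\alpha,\qquad G(s)=\alpha+\sum_{i=1}^n\frac{a_{*i}^2}{s-s_i}.\]
The Sherman--Morrison formula gives $G=-1/F$. Comparing zeros and poles,
\begin{equation}\label{eq:secular}
F(s_i)=0,\qquad -F'(s_i)=a_{*i}^{-2},\qquad G(\ell_j)=0,\qquad -G'(\ell_j)=g_j^{-2}.
\end{equation}

We have $V=O^\top R$, where $R$ is the eigenvector matrix of $\diag(\lambda)+(\alpha/n)gg^\top$, with random signs. Given $(u_*,\lambda,g,R)$, the vectors $x$ and $y=R^\top g$ are fixed, and $O$ is uniform subject to $Ou_*=g$. Hence, under this conditioning,
\begin{equation}\label{eq:haar}
V\text{ is uniform on the set of orthogonal matrices satisfying }Vy=u_*.
\end{equation}

\subsection{Standard inequalities}\label{sec:ineq}

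We use the following results.
\begin{enumerate}[(i)]
\item (Boole's identity \cite{Loo46}.) For $m_j,M>0$ and $p_j\in\RR$, the set $\{s:|\sum_jm_j/(s-p_j)|>M\}$ has Lebesgue measure $2\sum_jm_j/M$.
\item (Hilbert's inequality \cite{MV74}.) If $|s_i-s_j|\ge1/K$ for all $i\ne j$, then the matrix with zero diagonal and off-diagonal entries $1/(s_i-s_j)$ has norm at most $\pi K$.
\item (Concentration \cite[Theorem 5.17]{Mec19}.) Let $Z$ be an $L$-Lipschitz function, in Frobenius norm, of a uniform element of either connected component of the $n\times n$ orthogonal group. Then $\PP[|Z-\EE Z|\ge t]\le2e^{-cnt^2/L^2}$ for $n\ge3$.
\item (Log-concavity \cite{BL76}.) Marginals of log-concave functions are log-concave. If $e^{-\mathcal H}$ is a probability density on an open convex set and $\nabla^2\mathcal H\succ0$, then $\Var[Z]\le\EE[\nabla Z^\top(\nabla^2\mathcal H)^{-1}\nabla Z]$ for Lipschitz $Z$.
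\end{enumerate}

\section{Structured Principal Components Analysis}\label{sec:main}

\subsection{Weak level repulsion}

Let $\cA\subset\RR$ be a finite alphabet with $\cA=-\cA$, and let $[\,\cdot\,]$ denote entrywise rounding to the nearest point of $\cA$. The algorithm uses $\alpha$, an exponent $\beta\in[0,1)$, and a constant $K$.

Set $d_i=s_{i+1}-s_i$, and select the well-separated eigenvalues of $X$ by
\[I=\{2\le i\le n-1:\ d_{i-1}\ge1/K,\ \ 1/K\le d_i\le K\}.\]
For $a\in\RR^n$ and $i\in I$, define
\[H_i(a)=\alpha+\sum_{k\ne i}\frac{a_k^2}{s_i-s_k},\qquad D_i(a)=\sum_{k\ne i}\frac{a_k^2}{(s_i-s_k)^2},\qquad \xi_i(a)=(a_i,H_i,a_{i+1},D_i).\]
Fix a smooth function $\chi:\RR^4\to[0,1]$, depending only on $K$, that equals 1 on
\[\{z\in[-K,K]^4:|z_3|\ge1/K\}\]
and has compact support in $\{z_3\ne0\}$. For $h\in(0,1]$, set
\[q=(3+\beta)/2,\qquad \rho_i=(a_i^2+H_i^2+h^2)^{1/2},\]
and define a vector field and its normalized divergence by
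\begin{equation}\label{eq:Psi}
\Psi_h(a)=\sum_{i\in I}\frac{\chi(\xi_i)^2}{\rho_i^q}\Big(a_ie_i-\frac{d_iH_i}{2a_{i+1}}e_{i+1}\Big),\qquad b_h(a)=\frac1n\dv\Psi_h(a).
\end{equation}

Starting from $u_1\in\cA^n$ and an integer $k_1\ge1$, the algorithm takes the form
\begin{align}
f_t&=u_t-\frac{V\Psi_{h_t}(\alpha V^\top u_t)}{\alpha\,b_{h_t}(\alpha V^\top u_t)},\qquad h_t=(k_t/n)^{1/20},\label{eq:alg1}\\
u_{t+1}&=[f_t],\qquad k_{t+1}=\lfloor k_t/2\rfloor.\label{eq:alg2}
\end{align}
We set $f_t=u_t$ if the denominator vanishes, and stop at the first $T$ for which $k_{T+1}=0$. In exact real arithmetic, the cost is one eigendecomposition and $O(n^2\log n)$ further operations.

\begin{assumption}\label{assump:main}
There are constants $\beta\in[0,1)$ and $C_0\ge1$ and an interval $J$ such that the unordered eigenvalues of $W$ have a density
\[p_n(\lambda)\propto\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_jw_n(\lambda_j)\]
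with the following properties.
\begin{enumerate}[(a)]
\item $p_n\le C_0^n$ everywhere.
\item $\log w_n$ is $C_0n$-Lipschitz on $J$.
\item Eventually, $\|\lambda\|_\infty\le C_0$ and $J$ contains at least $n/C_0$ eigenvalues.
\end{enumerate}
\end{assumption}

This holds with $\beta=0$ for i.i.d.\ eigenvalues whose density is bounded, compactly supported, and positive and Lipschitz on some interval. It also holds for the Gaussian $\beta$-ensemble with $0<\beta<1$, as we check in Appendix \ref{app:assump}. Let $\hat u_\PCA$ be $\sqrt n$ times the last column of $V$.

\begin{theorem}\label{thm:exact}
Consider the model (\ref{eq:model}--\ref{eq:noise}) under Assumption \ref{assump:main}, where $u_*\in\cA^n$ is independent of $(O,\lambda)$.
\begin{enumerate}[(a)]
\item There exist $K,\alpha_0$ depending only on $(\beta,C_0,\cA)$ such that the following holds for each fixed $\alpha\ge\alpha_0$. Initialize (\ref{eq:alg1}--\ref{eq:alg2}) at $u_1=[\hat u_\PCA]$ and $k_1=\lfloor n/\alpha^4\rfloor$. Then almost surely for all large $n$,
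\[u_{T+1}\in\{u_*,-u_*\}.\]
\item For each fixed $\alpha>0$, there exist $K,\eps>0$ depending only on $(\alpha,\beta,C_0,\cA)$ such that the following holds with $k_1=\lfloor\eps n\rfloor$. Almost surely for all large $n$, we have $u_{T+1}=u_*$ for every initialization $u_1\in\cA^n$ that differs from $u_*$ in at most $k_1$ entries.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:exact}. Part (b) applies also below the spectral threshold, and it allows $u_1$ to depend on $W$.

\subsection{Strong level repulsion}

To include the initialization used in \cite{Fan22}, let the rows of $(u_1,u_*)$ be i.i.d.\ copies of a pair $(U_1,U_*)$, independent of $W$, where $U_*$ is uniform on $\{\pm1\}$. Define
\[\mmse(s)=\EE\big[\Var[U_*\mid\sqrt s\,U_*+Z,\ U_1]\big],\qquad Z\sim\N(0,1)\text{ independent of }(U_1,U_*).\]
This is positive for every finite $s$, unless $U_1$ determines $U_*$. A constant $U_1$ corresponds to having no initialization.

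\begin{theorem}\label{thm:lower}
Consider the model (\ref{eq:model}--\ref{eq:noise}) with $(u_1,u_*)$ as above, and with $\lambda$ from the Gaussian $\beta$-ensemble. Fix any $\beta\ge1$ and $\alpha>0$.
\begin{enumerate}[(a)]
\item For any estimators $\hat M=\hat M(X,u_1)$,
\[\liminf_{n\to\infty}\frac1{n^2}\EE\|\hat M-u_*u_*^\top\|_F^2\ge\mmse(\beta\alpha^2).\]
\item For any estimators $\hat u=\hat u(X)$, we have $\PP[\hat u=\pm u_*]\to0$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:lower}. The case $\beta=1$ is classical.

\begin{remark}
Take any algorithm covered by \cite[Theorem 3.1(a)]{Fan22} or \cite[Theorem 1]{DLM24}, run for a fixed number of iterations, with $(u_1,u_*)$ as above. Its matrix mean-squared-error converges in probability to a limit that is the same for all Gaussian $\beta$-ensembles. Applying Theorem \ref{thm:lower}(a) at $\beta=1$, to the estimate with entries clipped to $[-1,1]$, shows that this limit is at least $\mmse(\alpha^2)$. For $\beta<1$ and $\alpha\ge\alpha_0$, the iteration (\ref{eq:alg1}--\ref{eq:alg2}) eventually has error 0 on the same data, without being given an initialization.

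Likewise, for i.i.d.\ eigenvalues from the rescaled $\operatorname{Beta}(1,2)$ law, the limiting error $1-\Delta_*^2$ in \cite[Theorem 3.1(b)]{Fan22} is positive, while Theorem \ref{thm:exact} gives error 0 for large $\alpha$.
\end{remark}

\begin{remark}
We have not optimized $\alpha_0$, and we make no claim about the value $\alpha=2.5$ simulated in \cite{Fan22}. The smallest signal strength allowing exact recovery when $\beta<1$, the exact Bayes risk when $\beta>1$, and the rectangular model are not addressed here.
\end{remark}

\section{Proof ideas}\label{sec:ideas}

Real symmetric matrices with a double eigenvalue form a set of codimension two. At distance $r$ from this set, the density of $W$ behaves like $r^{\beta-1}$. The corresponding contribution to the Fisher information is proportional to
\[(\beta-1)^2\int_0^1r^{\beta-2}\,dr,\]
which is infinite for $\beta<1$, absent for $\beta=1$, and finite for $\beta>1$.

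For $\beta<1$, we need to use this information without observing $W$. By interlacing, two nearly equal eigenvalues of $W$ trap an eigenvalue $x_i$ of $X$. The function $G$ then has two zeros close to its pole $s_i$, which forces both $a_{*i}$ and $H_i(a_*)$ to be small. So a fraction of order at least $h^{1+\beta}$ of the planar points $(a_{*i},H_i(a_*))$ lie within distance $h$ of the origin. A bounded planar density would give only $h^2$. This contrasts with the GOE, where the bulk coordinates $y_i$ are asymptotically Gaussian \cite{Bog17}.

In the coordinates $z=(a_i,H_i)$, each summand of $\Psi_h$ is a regularization of the planar field $z/|z|^q$, whose divergence is positive. The excess of points near the origin makes $b_h$ large compared with the size of $\Psi_h$. By (\ref{eq:haar}), the correction in (\ref{eq:alg1}) equals the current error $u_t-u_*$ plus a remainder, and we show that this remainder is small uniformly over all sparse errors. Each iteration then halves a bound on the number of wrong entries.

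For $\beta\ge1$, we reveal all but one entry of $u_*$. We show that the score for the remaining entry converges to $\N(0,\beta\alpha^2)$, and integrate a differential inequality to compare with the Gaussian channel.

\appendix

\section{Proof of exact recovery}\label{app:exact}

We condition on $u_*$ throughout. Fix $\alpha_1\in(0,1]$ and suppose $\alpha\ge\alpha_1$. Constants in this appendix depend only on $(\beta,C_0,\cA,\alpha_1)$, and in particular not on $\alpha$.

\subsection{Close pairs of noise eigenvalues}

\begin{lemma}\label{lemma:pairs}
There exist $K\ge5$ and $c,r_0\in(0,1)$ such that eventually, for all $r\in[n^{-1/20},r_0]$, at least $cnr^{1+\beta}$ indices $i\in I$ satisfy
\begin{equation}\label{eq:good}
|a_{*i}|\le r,\qquad |H_i(a_*)|\le5r,\qquad D_i(a_*)\le4,\qquad 1/K\le|a_{*,i+1}|\le K.
\end{equation}
\end{lemma}

\begin{proof}
Call $\ell_j$ \emph{free} if $j\equiv1\pmod 3$. Let $\cF$ be generated by $g$ and the points $\ell_j$ that are not free. We will find many places where, given $\cF$, a free point has a good chance of being close to its left neighbor.

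{\bf Step 1: Candidate indices.} For $\kappa\in(0,1)$, call a multiple $i$ of 3 with $3\le i\le n-2$ a \emph{candidate} if
\begin{gather}
\lambda_i,\lambda_{i+2}\in J,\qquad g_i^2,g_{i+1}^2,g_{i+2}^2\in[1,4],\label{eq:cand1}\\
\ell_i-\ell_{i-1}\ge\kappa,\qquad \kappa\le\ell_{i+2}-\ell_i\le1/\kappa.\label{eq:cand2}
\end{gather}
These conditions are $\cF$-measurable. The vector $g$ is a Gaussian vector rescaled to norm $\sqrt n$, and is independent of $\lambda$. By Assumption \ref{assump:main}(c) and Hoeffding's inequality, eventually at least $c_1n$ multiples of 3 satisfy (\ref{eq:cand1}), where $c_1>0$ does not depend on $\kappa$.

When $\|\lambda\|_\infty\le C_0$, at most $2C_0\kappa n$ of these indices have $\ell_{i+2}-\ell_i>1/\kappa$. Let $m=\lceil c_1n/4\rceil$. By Assumption \ref{assump:main}(a), the probability that $\|\lambda\|_\infty\le C_0$ and at least $m$ gaps $\ell_{j+1}-\ell_j$ are smaller than $\kappa$ is at most
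\[n!\,C_0^n\binom nm\Big(\frac\kappa n\Big)^m\frac{(2C_0)^{n-m}}{(n-m)!}\le(4C_0^2)^n\kappa^m.\]
So for a small enough constant $\kappa$, there are eventually at least $c_1n/2$ candidates.

{\bf Step 2: The influence of other eigenvalues.} For weights given either by $m_j=1$ for all $j$ or by $m_j=g_j^2$ for all $j$, set
\[R_i(s)=\sum_{j\ne i,i+1}\frac{m_j}{s-\ell_j}.\]
We construct an $\cF$-measurable set $I_0$ of candidates, eventually of size at least $c_1n/4$, such that for $i\in I_0$, both choices of weights, and all positions of the free points,
\begin{equation}\label{eq:env}
|R_i(s)|+|R_i'(s)|\le B\qquad\text{whenever }|s-\ell_i|\le\kappa/2.
\end{equation}
Here $B$ is a constant.

Let $p_j^\pm=\ell_{j\pm1}$ if $\ell_j$ is free, with $\ell_0=-\infty$ and $\ell_{n+1}=\infty$, and let $p_j^\pm=\ell_j$ otherwise. The four functions $S^\pm(s)=\sum_jm_j/(s-p_j^\pm)$ are $\cF$-measurable, and each has total weight at most $n$. The intervals $\cB_i=[\ell_i,\ell_i+\kappa/2]$ are disjoint for distinct candidates. Discard $i$ if one of the four functions exceeds $M$ in absolute value on at least a quarter of $\cB_i$. By Boole's identity, at most $64n/(\kappa M)$ candidates are discarded. For a large constant $M$ this is at most $c_1n/4$. Let $I_0$ consist of the remaining candidates.

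For $i\in I_0$, let $R_i^\pm$ be $S^\pm$ with the terms $j=i,i+1$ removed. The second and fourth quarters of $\cB_i$ each contain a point where $|S^\pm|\le M$. The removed terms have poles at $\ell_i$ or $\ell_{i+2}$, so $|R_i^\pm|\le M+64/\kappa$ at these two points, which are at least $\kappa/8$ apart. All poles of $R_i^\pm$ are at distance at least $\kappa$ from $\ell_i$. Hence
\[-(R_i^\pm)'(s)=\sum_{j\ne i,i+1}\frac{m_j}{(s-p_j^\pm)^2}\]
varies by at most a factor of 9 over $|s-\ell_i|\le\kappa/2$. The mean value theorem now bounds $(R_i^\pm)'$, and then $R_i^\pm$, on this whole interval. Finally, term-by-term monotonicity gives $R_i^-\le R_i\le R_i^+$ and $|R_i'|\le|(R_i^-)'|+|(R_i^+)'|$ there. This shows (\ref{eq:env}).

{\bf Step 3: Counting close pairs.} Let $i\in I_0$. Given $g$ and all $\ell_j$ with $j\ne i+1$, the density of $\ell_{i+1}$ on $(\ell_i,\ell_{i+2})$ is proportional to
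\[(s-\ell_i)^\beta\,w_n(s/n)\,e^{\beta U(s)},\qquad U(s)=\sum_{j\ne i,i+1}\log|s-\ell_j|.\]
The function $U$ is concave on $(\ell_{i-1},\ell_{i+2})$, and $U'=R_i$ with unit weights. By (\ref{eq:env}), $U(s)-U(\ell_i)$ is at most $B/\kappa$ on $(\ell_i,\ell_{i+2})$, and at least $-B$ on $\cB_i$. Also, $\log w_n(s/n)$ varies by at most $C_0/\kappa$ over $(\ell_i,\ell_{i+2})$. So for $r\le\kappa/2$, the conditional probability of
\begin{equation}\label{eq:close}
\ell_{i+1}-\ell_i\le r
\end{equation}
is at least $cr^{1+\beta}$.

This bound holds given all other points. Therefore, given $\cF$, the number of $i\in I_0$ satisfying (\ref{eq:close}) stochastically dominates a Binomial$(|I_0|,cr^{1+\beta})$ variable. Apply the Chernoff bound at dyadic values $r\ge n^{-1/20}/2$, and then the Borel--Cantelli lemma. Eventually, for all $r\in[n^{-1/20},\kappa/2]$, at least $c'nr^{1+\beta}$ indices $i\in I_0$ satisfy (\ref{eq:close}).

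{\bf Step 4: From $W$ to $X$.} Set $B'=B+1/\alpha_1$, $\tau=\min(\kappa/2,1/B')$, and $r_0=\tau/2$. Suppose $i\in I_0$ satisfies (\ref{eq:close}) with $r\le r_0$. Write
\[F(s)=\frac{g_i^2}{s-\ell_i}+\frac{g_{i+1}^2}{s-\ell_{i+1}}+F_i(s).\]
By (\ref{eq:env}), $|F_i(s)|\le B'$ for $|s-\ell_i|\le\tau$. Since $g_i^2\ge1$, we get $F<0$ on $(\ell_i-\tau,\ell_i)$ and $F>0$ on $(\ell_{i+1},\ell_i+\tau)$. Together with interlacing, this gives
\begin{equation}\label{eq:positions}
s_{i-1}\le\ell_i-\tau,\qquad \ell_i<s_i<\ell_i+r,\qquad \ell_i+\tau\le s_{i+1}<\ell_i+1/\kappa.
\end{equation}
Thus $i\in I$ if $K$ is large enough.

By (\ref{eq:secular}),
\[\sum_k\frac{a_{*k}^2}{(\ell_i-s_k)^2}=g_i^{-2}\le1.\]
The term $k=i$ gives $|a_{*i}|\le s_i-\ell_i\le r$. Let $G_i(s)=G(s)-a_{*i}^2/(s-s_i)$, so that $H_i(a_*)=G_i(s_i)$ and $D_i(a_*)=-G_i'(s_i)$. For $s\in[\ell_i,s_i]$ and $k\ne i$, (\ref{eq:positions}) implies $|s-s_k|\ge|\ell_i-s_k|/2$. So $|G_i'|\le4$ on $[\ell_i,s_i]$. Since $G(\ell_i)=0$, we also have $|G_i(\ell_i)|=a_{*i}^2/(s_i-\ell_i)\le r$. These bounds give $D_i(a_*)\le4$ and $|H_i(a_*)|\le5r$. They also give $|a_{*,i+1}|\le2d_i\le2/\kappa$, because $a_{*,i+1}^2/d_i^2\le D_i(a_*)$.

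It remains to bound $|a_{*,i+1}|$ from below. Put $s=s_{i+1}$. From $F(s)=0$ and (\ref{eq:positions}), we have $-F_i(s)\le12/\tau$. Hence
\[\sum_{j\ne i,i+1}\frac{g_j^2(s-\ell_i)}{(\ell_i-\ell_j)(s-\ell_j)}=F_i(\ell_i)-F_i(s)\le B'+12/\tau.\]
Every term on the left is positive, and the term $j=i+2$ is at least $\tau\kappa/(\ell_{i+2}-s)$. So $\ell_{i+2}-s\ge c$. It follows that $|s-\ell_j|\ge c'|\ell_i-\ell_j|$ for all $j\ne i,i+1$. Then (\ref{eq:secular}) and (\ref{eq:env}) yield
\[a_{*,i+1}^{-2}=|F'(s)|\le20/\tau^2+B/c'^2.\]
Taking $K$ large enough completes the proof.
\end{proof}

\subsection{Properties of the denoiser}

From now on, $K$ is the constant of Lemma \ref{lemma:pairs}.

\begin{lemma}\label{lemma:lipschitz}
For all $h\in(0,1]$ and $a,a'\in\RR^n$,
\[\|\Psi_h(a)-\Psi_h(a')\|\le Ch^{-3}\|a-a'\|,\qquad |b_h(a)-b_h(a')|\le Ch^{-3}\|a-a'\|/\sqrt n.\]
\end{lemma}

\begin{proof}
The quantities $H_i,D_i$ do not depend on $a_i$, and
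\begin{equation}\label{eq:partials}
\partial H_i/\partial a_{i+1}=-2a_{i+1}/d_i,\qquad \partial D_i/\partial a_{i+1}=2a_{i+1}/d_i^2.
\end{equation}
So the two coefficients in the $i^{\text{th}}$ summand of (\ref{eq:Psi}), and the divergence of this summand, each have the form $\phi_i(\xi_i(a))$. Here $\phi_i$ is smooth, vanishes outside the support of $\chi$, and satisfies $\|\nabla\phi_i\|\le Ch^{-q-1}\le Ch^{-3}$.

Fix $a$, and let $A$ be the set of $i\in I$ for which $\xi_i(a)$ is in the support of $\chi$. By the chain rule, it suffices to bound by a constant the operator norms of the Jacobians of $(H_i)_{i\in A}$ and $(D_i)_{i\in A}$ at $a$. For $i\in A$, the values $|a_i|,|H_i|,D_i$ are at most $C$, and $s_i$ is at distance at least $1/K$ from every other $s_k$. In particular, for every $k$,
\begin{equation}\label{eq:separated}
\sum_{i\in A\setminus\{k\}}(s_i-s_k)^{-2}\le4K^2.
\end{equation}

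The Jacobian of $(H_i)_{i\in A}$ is $2Q$, where $Q_{ik}=a_k/(s_i-s_k)$ for $k\ne i$ and $Q_{ii}=0$. We have $(QQ^\top)_{ii}=D_i$. For $i\ne j$, partial fractions give
\[(QQ^\top)_{ij}=\frac1{s_j-s_i}\sum_{k\ne i,j}\Big(\frac{a_k^2}{s_i-s_k}-\frac{a_k^2}{s_j-s_k}\Big)=-\frac{H_i-H_j}{s_i-s_j}+\frac{a_i^2+a_j^2}{(s_i-s_j)^2}.\]
The first term forms the commutator of a bounded diagonal matrix with the matrix in Hilbert's inequality. The second forms a symmetric matrix with bounded row sums, by (\ref{eq:separated}). Hence $\|Q\|\le C$.

For $(D_i)_{i\in A}$, Cauchy--Schwarz and (\ref{eq:separated}) give, for any $z\in\RR^n$,
\[\sum_{i\in A}\Big(\sum_{k\ne i}\frac{a_kz_k}{(s_i-s_k)^2}\Big)^2\le\sum_{i\in A}D_i\sum_{k\ne i}\frac{z_k^2}{(s_i-s_k)^2}\le C\|z\|^2.\qedhere\]
\end{proof}

\begin{lemma}\label{lemma:gain}
There exists $h_0>0$ such that eventually, for all $h\in[n^{-1/20},h_0]$,
\[b_h(a_*)\ge1,\qquad \|\Psi_h(a_*)\|\le Ch^{(1-\beta)/4}\,b_h(a_*)\sqrt n.\]
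\end{lemma}

\begin{proof}
We evaluate all quantities at $a_*$, and write $\chi_i=\chi(\xi_i)$. By (\ref{eq:partials}), the divergence of the $i^{\text{th}}$ summand of (\ref{eq:Psi}) is
\[\chi_i^2\Big(\frac2{\rho_i^q}-\frac{q(a_i^2+H_i^2)}{\rho_i^{q+2}}\Big)+\frac1{\rho_i^q}\Big(a_i\frac{\partial\chi_i^2}{\partial a_i}-H_i\frac{\partial}{\partial a_{i+1}}\frac{d_i\chi_i^2}{2a_{i+1}}\Big).\]
The first term is at least $(2-q)\chi_i^2\rho_i^{-q}$. The second is at most $C\chi_i\rho_i^{1-q}$ in absolute value. Since $q<2$ and $\rho_i\le C$ when $\chi_i\ne0$, we have $\chi_i\rho_i^{1-q}\le C\chi_i\rho_i^{-q/2}$. Setting $M=n^{-1}\sum_{i\in I}\chi_i^2\rho_i^{-q}$ and applying Cauchy--Schwarz,
\[b_h(a_*)\ge(2-q)M-C\sqrt M,\qquad \|\Psi_h(a_*)\|^2\le C\sum_{i\in I}\chi_i^2\rho_i^{2-2q}\le C'nM.\]
Each index satisfying (\ref{eq:good}) with $r=h$ has $\chi_i=1$ and $\rho_i\le6h$. By Lemma \ref{lemma:pairs},
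\[M\ge ch^{1+\beta-q}=ch^{-(1-\beta)/2}.\]
For small $h_0$, this implies $b_h(a_*)\ge(2-q)M/2\ge1$, and the lemma follows.
\end{proof}

\subsection{Analysis of one iteration}

\begin{lemma}\label{lemma:step}
There exists $\delta_0>0$ such that eventually, the following holds for all integers $1\le k\le n\min(\delta_0^2,\alpha^{-4})$ and all $w\in\cA^n$ that differ from $u_*$ in at most $k$ entries. One iteration of (\ref{eq:alg1}--\ref{eq:alg2}) from $(u_t,k_t)=(w,k)$ yields a vector that differs from $u_*$ in at most $\lfloor k/2\rfloor$ entries.
\end{lemma}

\begin{proof}
Condition as in (\ref{eq:haar}), and suppose the conclusion of Lemma \ref{lemma:gain} holds. Fix $k$, and set
\[\delta=\sqrt{k/n},\qquad h=\delta^{1/10},\qquad \eta=\delta^{(1-\beta)/40},\qquad \Psi=\Psi_h,\qquad b=b_h,\qquad b_*=b(a_*).\]
For small $\delta_0$ we have $h\in[n^{-1/20},h_0]$. Since $\delta\le\alpha^{-2}$, we have $h^{-3}\alpha\delta\le\delta^{1/5}\le\eta$. Lemmas \ref{lemma:lipschitz} and \ref{lemma:gain} then show that whenever $\|a-a_*\|\le C\alpha\sqrt k$,
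\begin{equation}\label{eq:local}
\|\Psi(a)\|\le C'\eta b_*\sqrt n,\qquad b(a)=b_*(1+O(\eta)).
\end{equation}
Fix $w$, and a vector $v\in\{0,\pm1\}^n$ with at most $k$ non-zero entries. Write $z=w-u_*$, so $\|z\|\le C\sqrt k$, and define
\[Z=\big\langle V^\top v,\ \Psi(a_*+\alpha V^\top z)\big\rangle.\]

{\bf Step 1: The mean of $Z$.} Decompose $z=z_\parallel+z_\perp$ and $v=v_\parallel+v_\perp$ along $u_*$ and its orthogonal complement. By sparsity, $\|z_\parallel\|,\|v_\parallel\|\le Ck/\sqrt n$. By (\ref{eq:local}), $v_\parallel$ contributes $O(\eta b_*k)$ to $Z$.

The vector $a'=a_*+\alpha V^\top z_\parallel$ is deterministic under our conditioning. Suppose $z_\perp\ne0$. Then $\zeta=V^\top z_\perp$ is uniform on the sphere of radius $\|z_\perp\|$ in $y^\perp$, and
\[\EE[V^\top v_\perp\mid\zeta]=\frac{\langle v_\perp,z_\perp\rangle}{\|z_\perp\|^2}\,\zeta.\]
By the divergence theorem in $y^\perp$, the value $\EE\langle\zeta,\Psi(a'+\alpha\zeta)\rangle$ equals $\alpha\|z_\perp\|^2/(n-1)$ times the average, over the corresponding ball, of the trace of the Jacobian of $\Psi$ on $y^\perp$. This trace is $nb(\cdot)+O(h^{-3})$ by Lemma \ref{lemma:lipschitz}. Applying (\ref{eq:local}) and $h^{-3}/n\le\eta$, we see that $v_\perp$ contributes
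\[\alpha b_*\langle v_\perp,z_\perp\rangle(1+O(\eta))\]
to $\EE Z$. This also holds if $z_\perp=0$, since $\EE[V^\top v_\perp]=0$. As $\langle v_\perp,z_\perp\rangle=\langle v,z\rangle+O(k\delta^2)$ and $\alpha\ge\alpha_1$,
\begin{equation}\label{eq:mean}
\EE Z=\alpha b_*\big(\langle v,z\rangle+O(\eta k)\big).
\end{equation}

{\bf Step 2: Uniform concentration.} By (\ref{eq:local}) and Lemma \ref{lemma:lipschitz}, $Z$ is a Lipschitz function of $V$ with constant at most
\[C\|v\|\big(\eta b_*\sqrt n+h^{-3}\alpha\|z\|\big)\le C'\eta b_*\sqrt{kn}.\]
The set in (\ref{eq:haar}) is an isometric copy of the orthogonal group in dimension $n-1$. The law of $Z$ is the same on its two components, because multiplying $V$ on the left by a reflection that fixes $u_*,v,z$ leaves $Z$ unchanged. So Section \ref{sec:ineq}(iii) gives
\[\PP\big[|Z-\EE Z|\ge t\,\eta b_*\sqrt k\big]\le2e^{-ct^2}.\]
There are at most $\exp(Ck\log(en/k))$ pairs $(w,v)$, and $k\log(en/k)\ge\log n$. Take $t$ to be a large multiple of $\sqrt{k\log(en/k)}$. With probability at least $1-n^{-2}$, simultaneously for all $k,w,v$,
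\begin{equation}\label{eq:deviation}
|Z-\EE Z|\le C\eta b_*k\sqrt{\log(1/\delta)}.
\end{equation}

{\bf Step 3: Rounding.} Let $f$ be the vector (\ref{eq:alg1}) computed from $w$. Combining (\ref{eq:local}--\ref{eq:deviation}),
\[|\langle v,f-u_*\rangle|=\Big|\langle v,z\rangle-\frac Z{\alpha\,b(a_*+\alpha V^\top z)}\Big|\le C\eta k\sqrt{\log(1/\delta)}.\]
Every entry where $[f]$ differs from $u_*$ has $|f_j-u_{*j}|\ge c$. Suppose there were $\lfloor k/2\rfloor+1\le k$ such entries. Taking $v$ to be the signs of $f-u_*$ on these entries would make the left side at least $ck/2$. This is impossible for small $\delta_0$, because $\eta\sqrt{\log(1/\delta)}\to0$ as $\delta\to0$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For part (b), take $\alpha_1=\min(\alpha,1)$ and $\eps=\min(\delta_0^2,\alpha^{-4})$. By Lemma \ref{lemma:step} and induction, $u_t$ has at most $k_t$ wrong entries, and $k_{T+1}=0$.

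For part (a), take $\alpha_1=1$ and $\alpha\ge\max(2C_0,\delta_0^{-1/2})$. The signal $-u_*$ generates the same matrix $X$, so Lemma \ref{lemma:step} applies to it as well. It therefore suffices to show that eventually $[\hat u_\PCA]$ differs from $\omega u_*$ in at most $k_1$ entries, where $\omega=\operatorname{sign}(y_n)$.

Write
\[\hat u_\PCA=\frac{y_n}{\sqrt n}u_*+\sqrt n\,\zeta,\qquad \zeta\perp u_*.\]
Eventually $x_n\ge\alpha-C_0\ge\alpha/2$. Projecting the eigenvector equation orthogonally to $u_*$ gives $\|\zeta\|\le2C_0/\alpha$. Also,
\[|y_n/\sqrt n-\omega|\le1-y_n^2/n=\|\zeta\|^2.\]
By (\ref{eq:haar}), $\zeta$ is conditionally uniform on a sphere in $u_*^\perp$. We apply concentration on this sphere, and a union bound over the $\exp(O(k_1\log\alpha))$ vectors $v\in\{0,\pm1\}^n$ with $k_1$ non-zero entries. Eventually, all such $v$ satisfy
\[|\langle v,\hat u_\PCA-\omega u_*\rangle|\le Ck_1\big(\alpha^{-2}+\alpha^{-1}\sqrt{\log\alpha}\big).\]
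As in Step 3 above, for $\alpha\ge\alpha_0$ large enough this rules out $k_1$ rounding errors.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

In this appendix, $\lambda$ follows (\ref{eq:GbE}) with $\beta\ge1$ and is ordered increasingly, $\ell=n\lambda$, and $n$ is large. Constants depend only on $(\alpha,\beta)$.

\subsection{Level repulsion}

Bounds of the following type are known in the bulk, up to factors $n^\eps$ \cite{EY15}. We give a short proof that is uniform over the spectrum.

\begin{lemma}\label{lemma:repulsion}
For all $j<n$ and $r>0$, we have $\PP[\ell_{j+1}-\ell_j\le r]\le Cr^{1+\beta}$.
\end{lemma}

\begin{proof}
Let $T$ be the tridiagonal matrix of Section \ref{sec:beta}, and let $T'$ be $T$ without its first row and column. Let $v,v'$ be unit eigenvectors of $T,T'$ for their $j^{\text{th}}$ eigenvalues $\lambda_j,\mu_j$. Computing $\langle v,T(0,v')\rangle$ in two ways gives
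\[(\lambda_j-\mu_j)\langle v,(0,v')\rangle=T_{12}v_1v_1'.\]
By interlacing, $\lambda_{j+1}-\lambda_j\ge\mu_j-\lambda_j\ge T_{12}|v_1v_1'|$. The matrix $T'$ is a rescaled copy of the model in dimension $n-1$. So $nv_1^2$ and $nv_1'^2$ have laws that do not depend on $j$ and converge to $\chi_\beta^2/\beta$, while $T_{12}\to1$ in probability. Hence, for a constant $c_0>0$ and all $j$,
\begin{equation}\label{eq:typicalgap}
\PP[\ell_{j+1}-\ell_j\ge c_0]\ge1/2.
\end{equation}

On the set of ordered vectors, $p_n(\lambda)/(\lambda_{j+1}-\lambda_j)^\beta$ is log-concave. So $\ell_{j+1}-\ell_j$ has a density $r^\beta\psi(r)$ with $\psi$ log-concave on $(0,\infty)$. Since this density integrates to 1, there is $r_1\in[c_0/4,c_0/2]$ with $\psi(r_1)\le C_1$. Suppose $\psi\ge MC_1$ at some point of $(0,c_0/4)$, where $M>1$. Log-concavity then gives
\[\psi(r)\le C_1M^{-2(r-r_1)/c_0}\qquad\text{for }r\ge r_1,\]
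which contradicts (\ref{eq:typicalgap}) if $M$ is large. So $\psi\le C$ on $(0,c_0/4)$, and the lemma follows.
\end{proof}

\subsection{The score}

By the Weyl integration formula, the density of $W$ on symmetric matrices is
\[f(W)\propto\prod_{j<k}|\lambda_j-\lambda_k|^{\beta-1}e^{-\beta n\|\lambda\|^2/4}.\]
Its score is $\nabla\log f(W)=O^\top\diag(\theta)O$, where
\[\theta_j=(\beta-1)\gamma_j-\frac{\beta n}2\lambda_j,\qquad \gamma_j=\sum_{k\ne j}\frac1{\lambda_j-\lambda_k}.\]

\begin{lemma}\label{lemma:theta}
In probability, $\|\theta\|^2/n^3\to\beta/4$ and $\|\theta\|_\infty^2/n^3\to0$. Furthermore, $\EE\|\theta\|^2\le Cn^3$.
\end{lemma}

\begin{proof}
By homogeneity of (\ref{eq:GbE}), $\beta n\|\lambda\|^2/2$ is chi-squared with $n+\beta\binom n2$ degrees of freedom. So $\|\lambda\|^2/n\to1$ in mean. Together with $\|\lambda\|_\infty\le3$ eventually, this settles the case $\beta=1$.

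Let $\beta>1$, and set $Q=\sum_{j<k}(\ell_k-\ell_j)^{-2}$. The mixed terms in $\|\gamma\|^2$ cancel over each triple of distinct indices, so
\[\|\gamma\|^2=2n^2Q=-\dv\gamma,\qquad \langle\lambda,\gamma\rangle=\binom n2.\]
Since $\beta>1$, the field $\gamma p_n$ vanishes where two eigenvalues coincide, and its divergence is integrable. Integration by parts gives $\EE[\dv\gamma+\langle\gamma,\beta\gamma-\beta n\lambda/2\rangle]=0$, that is,
\[\EE Q=\frac{\beta(n-1)}{8(\beta-1)}.\]

Fix $\nu\in(2,1+\beta)$. By Lemma \ref{lemma:repulsion}, each gap satisfies $\EE(\ell_{j+1}-\ell_j)^{-\nu}\le C$. Convexity of $r\mapsto r^{-\nu}$ then gives
\begin{equation}\label{eq:gapmoment}
\EE(\ell_k-\ell_j)^{-\nu}\le C(k-j)^{-\nu}\qquad\text{for }j<k.
\end{equation}
By Minkowski's inequality, $\EE\|\gamma/n\|_\infty^\nu\le Cn(\log n)^\nu$. As $\nu>2$, this shows $\|\theta\|_\infty^2/n^3\to0$.

Next, let $\phi(r)=\min(r^{-2},\sqrt n)$ and $\tilde Q=\sum_{j<k}\phi(\ell_k-\ell_j)$. By (\ref{eq:gapmoment}),
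\[0\le\EE[Q-\tilde Q]\le Cn\cdot n^{(2-\nu)/4}=o(n).\]
In the variables $\ell$, the Hessian of $-\log p_n$ is positive definite and dominates
\[\beta\sum_{j<k}\frac{(e_k-e_j)(e_k-e_j)^\top}{(\ell_k-\ell_j)^2}.\]
Section \ref{sec:ineq}(iv) and Cauchy--Schwarz give
\[\Var[\tilde Q]\le\frac1\beta\,\EE\sum_{j<k}(\ell_k-\ell_j)^2\phi'(\ell_k-\ell_j)^2\le4\sqrt n\,\EE Q=o(n^2).\]
So $Q/n\to\beta/(8(\beta-1))$ in mean. Finally,
\[\frac{\|\theta\|^2}{n^3}=2(\beta-1)^2\frac Qn-\beta(\beta-1)\frac{n-1}{2n}+\frac{\beta^2}4\frac{\|\lambda\|^2}n,\]
and this converges in mean to $\beta(\beta-1)/4-\beta(\beta-1)/2+\beta^2/4=\beta/4$.
\end{proof}

\subsection{Comparison with a Gaussian channel}

Fix $j$, and let $\tilde u$ be $u_*$ with its $j^{\text{th}}$ entry set to 0. Given $\tilde u$, observing $X$ is equivalent to observing
\[W+u_{*j}E,\qquad E=\frac\alpha n(e_j\tilde u^\top+\tilde ue_j^\top).\]
Let $P_t$ be the law of $W+tE$. Up to an orthogonal conjugation, this family does not depend on $j$ or $\tilde u$. Set
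\[\sigma=\alpha\sqrt\beta,\qquad \Gamma(p)=\Phi(\Phi^{-1}(p)-2\sigma).\]
The function $\Gamma$ is continuous and increasing on $[0,1]$, and is positive for $p>0$.

\begin{lemma}\label{lemma:testing}
There exists $\eps_n\to0$ such that $P_{\mp1}(\cB)\ge\Gamma(P_{\pm1}(\cB))-\eps_n$ for all Borel sets $\cB$.
\end{lemma}

\begin{proof}
Let $S=\langle\nabla\log f(W),E\rangle$, $\Theta=\diag(\theta)$, and $v=O\tilde u/\sqrt{n-1}$. Given $(\lambda,v)$, the vector $Oe_j$ is uniform on the unit sphere of $v^\perp$. Therefore
\[S=\frac{2\alpha}n\big(v^\top\Theta^2v-(v^\top\Theta v)^2\big)^{1/2}\,\zeta_n,\]
where $\zeta_n$ is independent of $(\lambda,v)$, has variance 1, and converges in law to $\N(0,1)$.

Given $\lambda$, the variable $v^\top\Theta^2v/n^2$ has mean $\|\theta\|^2/n^3$ and variance at most $C\|\theta\|_\infty^2\|\theta\|^2/n^6$. The variable $v^\top\Theta v/n$ has mean $-\beta\sum_k\lambda_k/(2n)$, which tends to 0, and variance at most $C\|\theta\|^2/n^4$. By Lemma \ref{lemma:theta}, $S\to\N(0,\sigma^2)$ in law and $\EE S^2\le C$. Hence, for $Z\sim\N(0,1)$,
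\begin{equation}\label{eq:W1}
\sup_{c\in\RR}\big|\EE(\pm S-c)_+-\EE(\sigma Z-c)_+\big|\to0.
\end{equation}

The density $f$ is a Gaussian function times a non-negative power of the discriminant, which is a polynomial in $W$. So $f$ is locally absolutely continuous on lines. It follows that $\pi_n(t)=P_t(\cB)$ is absolutely continuous, with
\[\pi_n'(t)=-\EE\big[S\,\mathbf 1\{W+tE\in\cB\}\big].\]
For every $c\in\RR$, this gives $\mp\pi_n'\le\EE(\pm S-c)_++c\pi_n$. Applying (\ref{eq:W1}) and minimizing over $c$,
\[|\pi_n'(t)|\le\sigma\,\Phi'(\Phi^{-1}(\pi_n(t)))+o(1),\]
uniformly in $t$ and $\cB$.

Now take any sequence of sets $\cB$. By the Arzel\`a--Ascoli theorem, every subsequence of $\pi_n$ has a further subsequence converging uniformly on $[-1,1]$. The limit $\pi$ is Lipschitz and satisfies $|\pi'|\le\sigma\Phi'(\Phi^{-1}(\pi))$ almost everywhere. Thus $\Phi^{-1}(\pi)$ is $\sigma$-Lipschitz on every interval where $0<\pi<1$. So either $\pi$ is constant, or it stays in $(0,1)$ and
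\[|\Phi^{-1}(\pi(1))-\Phi^{-1}(\pi(-1))|\le2\sigma.\]
In both cases $\pi(\mp1)\ge\Gamma(\pi(\pm1))$. The sequence of sets was arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For part (a), since $u_{*k}^2=1$, every $k\ne j$ satisfies
\[\EE(\hat M_{jk}-u_{*j}u_{*k})^2\ge\EE\big[\Var[u_{*j}\mid X,\tilde u,u_1]\big].\]
Condition on $(\tilde u,u_1)$, and let $p=\PP[u_{*j}=1\mid u_{1j}]$. For $x\in[0,1]$ we have
\[4x(1-x)=8\int_0^1\min\big(x(1-c),(1-x)c\big)\,dc.\]
Applying this to the posterior probability of $u_{*j}=1$, the conditional expectation of the posterior variance equals
\begin{equation}\label{eq:mixture}
8\int_0^1\inf_{\cB}\Big[p(1-c)\big(1-P_1(\cB)\big)+(1-p)c\,P_{-1}(\cB)\Big]\,dc.
\end{equation}
For any $x\in[0,1]$, the values $x$ and $\Gamma(x)$ are the probabilities of a common half-line under $\N(\sigma,1)$ and $\N(-\sigma,1)$. By Lemma \ref{lemma:testing}, (\ref{eq:mixture}) is therefore at least its value for these two Gaussian laws, minus $8\eps_n$. Averaging over $u_{1j}$ gives the lower bound $\mmse(\sigma^2)-8\eps_n$. Summing over $j\ne k$ shows part (a).

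For part (b), let $\PP_u$ be the law of $X$ given $u_*=u$, and let $\cB_u=\{X:\hat u(X)=\pm u\}$. Write $u^{(j)}$ for $u$ with its $j^{\text{th}}$ sign flipped. The sets $\cB_{u^{(1)}},\ldots,\cB_{u^{(n)}}$ are disjoint, so Lemma \ref{lemma:testing} gives
\[1\ge\sum_{j=1}^n\PP_u(\cB_{u^{(j)}})\ge\sum_{j=1}^n\Big(\Gamma\big(\PP_{u^{(j)}}(\cB_{u^{(j)}})\big)-\eps_n\Big).\]
Averaging over $u$ yields $\EE\,\Gamma(\PP_{u_*}(\cB_{u_*}))\le1/n+\eps_n$. Hence $\PP_{u_*}(\cB_{u_*})\to0$ in probability, and so also in mean.
\end{proof}

\section{Verification of Assumption \ref{assump:main}}\label{app:assump}

For i.i.d.\ eigenvalues, let $w_n$ be their common density, and let $J$ be a compact interval on which it is positive and Lipschitz. Conditions (a) and (b) are immediate, and (c) follows from Hoeffding's inequality.

For the Gaussian $\beta$-ensemble, take $w_n(x)=e^{-\beta nx^2/4}$ and $J=[-1,1]$. Condition (b) is immediate, and (c) follows from Section \ref{sec:beta}. For (a), let $M_n$ be the maximum of $\prod_{j<k}|\lambda_j-\lambda_k|\,e^{-n\|\lambda\|^2/4}$, so that $\max p_n=M_n^\beta/Z_\beta$. By (\ref{eq:GbE}) and Stirling's formula,
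\[M_n=\lim_{\beta'\to\infty}Z_{\beta'}^{1/\beta'}=(en)^{-n(n-1)/4}\prod_{j=1}^nj^{j/2}.\]
Applying $\Gamma(1+x)\ge\sqrt{2\pi x}\,(x/e)^x$ to the gamma functions in the numerator of (\ref{eq:GbE}) gives
\[Z_\beta\ge c^nn^{-n/2}\sqrt{n!}\,M_n^\beta\ge(c/\sqrt e)^nM_n^\beta\]
for a constant $c>0$ depending on $\beta$. This shows (a).

\end{document}
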